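\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Od}{\mathcal{O}_d}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\title{Tournament coordinate descent on the orthogonal group}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Massart and Abrol proved that stochastic Riemannian coordinate descent on the orthogonal group converges when its $D=d(d-1)/2$ coordinates are sampled uniformly. We keep their iteration, with one noisy partial derivative and one Givens rotation, and select the coordinate by a knockout tournament. The expected squared $\ell_p$ norm of the gradient then falls below $\eps^2$ after $O(D^{\max\{1,4/p\}}\eps^{-4})$ iterations, up to a factor $\log^2D$ at $p=4$. A single rule achieves this for all $p\in[2,\infty]$. We show that uniform sampling with a tuned constant stepsize needs $\Omega(D^2\eps^{-4})$ iterations in each of these norms, and that our rate is optimal for $2\le p<4$ among all randomized methods with the same oracle. If the gradient is approximately $s$-sparse, the factor $D^2$ improves to $sD\log^2D$ in the Euclidean norm as well. With Robbins--Monro stepsizes, the gradient at the last iterate tends to zero almost surely.
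\end{abstract}

\section{Introduction}
A recurrent neural network (RNN) multiplies its hidden state by the same $d\times d$ matrix at every time step. Keeping this matrix orthogonal or unitary is a common way to stabilize the gradients \cite{Arjovsky}, but a full Riemannian update costs $O(d^3)$ operations. The stochastic Riemannian coordinate descent (SRCD) of Massart and Abrol \cite{MA} rotates only two columns per iteration, at cost $O(d)$.

Their convergence theorem concerns uniform sampling among the $D=d(d-1)/2$ pairs of columns. It states that a weighted average of the squared gradient norms tends to zero in expectation. Tuning the stepsize in its proof gives a complexity of order $D^2\eps^{-4}$. They also observed that RNN gradients are concentrated: in their experiment, $95\%$ of the norm was carried by $0.1\%$ of the coordinates at initialization, and by $9\%$ after 500 iterations. They therefore suggested the Gauss--Southwell rule, which picks the largest partial derivative, but did not analyse it.

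That rule needs all $D$ partial derivatives, and it is unreliable when they are noisy. If an estimate equals $(4,5)$, $(4,-5)$, $(-2,0)$ with probabilities $\frac14,\frac14,\frac12$, its mean is $(1,0)$, whereas keeping only its largest entry gives mean $(-1,0)$; see \cite{Beznosikov} for examples of this kind. We show that one can nevertheless profit from concentration while observing a single noisy partial derivative per iteration.

\subsection{Related works}
\paragraph{Coordinate descent under orthogonality constraints.}
Methods with exact derivatives are analysed in \cite{Shalit,Gutman,Han24}, and recently for least squares in \cite{Xu}. For unbiased stochastic gradients, Han, Poirion and Takeda \cite[Thm.~5.13]{Han25} treat random submanifolds. With Givens rotations their complexity is $O(D^2\eps^{-4})$ times the total variance of the gradient. These stochastic guarantees, like that of \cite{MA}, rely on uniform sampling and do not improve for concentrated gradients.

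\paragraph{Adaptive coordinate selection.}
In the Euclidean setting with exact derivatives, greedy and bandit rules are studied in \cite{Nutini,Salehi}. The closest algorithm to ours is that of Leluc and Portier \cite{Leluc}, a stochastic Gauss--Southwell rule that alternates exploration and exploitation. We know of no earlier rule that provably improves the worst-case power of the dimension for noisy nonconvex problems. Knockout tournaments with longer matches in later rounds come from noisy maximum selection \cite{Feige,Falahatgar}. Hedging over the number of contestants is the idea behind Hyperband \cite{Hyperband}.

\paragraph{Lower bounds.}
The $\eps^{-4}$ lower bound for full stochastic gradients is due to Arjevani et al.\ \cite{Arjevani}, building on \cite{Carmon}. From these works we borrow the chain structure, the radial compression of queries and the rare revelation of new coordinates. Lower bounds for SGD itself appear in \cite{Drori}. Joint bounds in dimension and accuracy are studied in \cite{Xia} for function-value oracles.

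\subsection{Contributions}
We introduce a tournament selection rule for SRCD and bound its gradients in a whole family of norms (Theorem~\ref{th:main}). The difficulty is that each comparison moves the iterate, and so changes the quantities being compared. We control this drift by the decrease of the objective, with constants independent of $d$. We then prove a lower bound for all randomized methods (Theorem~\ref{th:lower}), and show that uniform sampling can be slower than our rule by a factor $D$ (Theorem~\ref{th:uniform}).

Our noise model is narrower than that of \cite{MA}. We assume unbiased estimates, as in \cite{Han25}, and we measure the noise by its largest coordinate variance.

\section{Tournament coordinate descent on the orthogonal group}
Let $d\ge2$ and let $\Od$ be the group of orthogonal $d\times d$ matrices. We consider
\begin{equation}\tag{P}
\min_{X\in\R^{m\times n},\ W\in\Od} f(X,W),
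\end{equation}
and write $Z=(X,W)$. Unmarked norms are Euclidean or Frobenius norms, and logarithms are in base 2. The symbols $\lesssim$, $c$, $C$ stand for absolute constants, which may depend on $p$ when an $\ell_p$ norm is involved.

\subsection{Geometry of the orthogonal group}
Let $H_1,\dots,H_D$ list the matrices $(e_je_l^\top-e_le_j^\top)/\sqrt2$, $j<l$. They form an orthonormal basis of the skew-symmetric matrices, which we thereby identify with $\R^D$. The geodesics through $Z$ are $t\mapsto(X+t\nu,We^{t\Omega})$ with $\Omega$ skew-symmetric, and $e^{tH_i}$ is a Givens rotation. The Riemannian gradient is represented by $g=(g_X,g_W)$, where
\[
g_W=(g_1,\dots,g_D),\qquad g_i(Z)=\tfrac{d}{dt}f(X,We^{tH_i})\big|_{t=0}.
\]
For $2\le p\le\infty$ and $s\in\{1,\dots,D\}$ we measure stationarity by
\[
\|g\|_p^2=\|g_X\|^2+\|g_W\|_p^2,\qquad
\|g\|_{(s)}^2=\|g_X\|^2+\max_{|S|=s}\sum_{i\in S}g_i^2 .
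\]
These norms lie between $\|g\|_\infty$ and $\|g\|_2=\|g\|$.

\subsection{A brief overview of SRCD}
At iteration $k$, SRCD selects a coordinate $i^k$, obtains an estimate $\tilde v^k=(\tilde g_X^k,\tilde g^k_{i^k})$ of $v^k=(g_X^k,g^k_{i^k})$, where $g^k=g(Z^k)$, and sets
\begin{equation}\label{eq:step}
X^{k+1}=X^k-\alpha^k\tilde g_X^k,\qquad W^{k+1}=W^k\exp(-\alpha^k\tilde g^k_{i^k}H_{i^k}).
\end{equation}
The stepsizes $\alpha^k>0$ are deterministic. Let $\calF^k$ contain everything that precedes the draw of $\tilde v^k$, including $i^k$ and all random choices made so far by the selection rule.

\begin{assumption}\label{as:smooth}
We have $f(Z^0)-\inf f\le\Delta$, and for all $Z$, $\nu$ and skew-symmetric $\Omega$,
\[
\big|f(X+\nu,We^\Omega)-f(Z)-\langle g_X(Z),\nu\rangle-\langle g_W(Z),\Omega\rangle\big|\le\tfrac L2(\|\nu\|^2+\|\Omega\|^2).
\]
\end{assumption}

\begin{assumption}\label{as:noise}
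For all $k$, $\E[\tilde v^k|\calF^k]=v^k$ and
\[
\E[(\tilde g^k_{i^k}-g^k_{i^k})^2|\calF^k]\le\sigma^2,\qquad
\E[\|\tilde g_X^k-g_X^k\|^2|\calF^k]\le\sigma^2+M\|g_X^k\|^2 .
\]
\end{assumption}

The smoothness condition is that of \cite{MA}. If $(1+M)L\alpha^k\le1$, the usual descent argument \cite{Bottou,MA} gives $\E[f(Z^{k+1})|\calF^k]\le f(Z^k)-\frac{\alpha^k}2\|v^k\|^2+L\sigma^2(\alpha^k)^2$. Hence, for any selection rule,
\begin{equation}\label{eq:descent}
\sum_{k<K}\alpha^k\E\|v^k\|^2\le2\Gamma_K,\qquad \Gamma_K:=\Delta+L\sigma^2\sum_{k<K}(\alpha^k)^2 .
\end{equation}
Under uniform sampling, $\E\|v^k\|^2\ge\E\|g^k\|^2/D$, so that
\begin{equation}\label{eq:old}
\sum_{k<K}\alpha^k\E\|g^k\|^2\le2D\,\Gamma_K .
\end{equation}
This is the quantitative form of \cite[Thm.~1]{MA} under our assumptions. Our aim is to reduce the factor $D$.

\subsection{Proposed algorithm: SRCD with tournament selection}
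Let $\bar\alpha$ be an upper bound on the stepsizes, and suppose that
\[
\omega:=24(1+M)L\bar\alpha\le1 .
\]
Let $J$ be the largest integer with $2^J\le\min\{\sqrt D,1/\omega\}$. Define probabilities
\begin{equation}\label{eq:weights}
w_r\ \propto\ \frac1{(r+1)^2}+\frac1{(J+1-r)^2}+\frac1{J+1},\qquad r=0,\dots,J .
\end{equation}
The right-hand sides sum to less than $5$.

The \emph{duration} of a run of consecutive iterations is the sum of its stepsizes. A \emph{$\tau$-slot} is the shortest run, starting at the current iteration, of duration at least $\tau$. The iterations are divided into successive $(1/L)$-slots, called \emph{epochs}.

\begin{algorithm}[ht]
\caption{SRCD-T: SRCD with tournament selection}\label{alg}
\begin{algorithmic}[1]
\For{each epoch}
\State Draw $r$ with probability $w_r$ and set $N=2^r$.
\State Draw a list of $N$ independent uniform coordinates.
\For{round $j=0,\dots,r-1$, with $\tau_j=(5/3)^j/(24LN)$,}
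\For{each entry $i$ of the list, in order,}
\State Perform \eqref{eq:step} with $i^k=i$ during a $\tau_j$-slot $S$.
\State Give the entry the score $|\sum_{k\in S}\alpha^k\tilde g_i^k|\,/\sum_{k\in S}\alpha^k$.
\EndFor
\State Match consecutive entries in pairs, and keep from each pair one of highest score.
\EndFor
\State Perform \eqref{eq:step} with the remaining coordinate until the epoch ends.
\EndFor
\end{algorithmic}
\end{algorithm}

Since $\tau_0\ge(1+M)\bar\alpha$, a $\tau_j$-slot lasts at most $2\tau_j$. Round $j$ therefore lasts at most
\[
t_j:=2^{1-j}N\tau_j=(5/6)^j/(12L).
\]
The tournament lasts less than $1/(2L)$, and the winner is used for a duration of at least $1/(2L)$. The rule stores $O(d)$ numbers and costs $O(1)$ amortized operations per iteration. It does not depend on $p$ or $s$.

\subsection{Convergence analysis}
Define
\[
\kappa_p=\begin{cases}D^{2/p},&2\le p<4,\\ \sqrt D\log(2D),&p=4,\\ \sqrt D,&4<p\le\infty,\end{cases}
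\qquad\kappa_{(s)}=\min\{D,\sqrt{sD}\log(2D)\}.
\]

\begin{theorem}[Convergence result]\label{th:main}
Let Assumptions \ref{as:smooth} and \ref{as:noise} hold, with $\omega\le1$. For every $K\ge1$ and every norm $\star\in\{p,(s)\}$, Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:main}
\sum_{k<K}\alpha^k\E\|g^k\|_\star^2\lesssim(\kappa_\star+\omega D)\,\Gamma_K .
\end{equation}
In particular, the constant stepsize $\bar\alpha=\min\{1/(24(1+M)L),\sqrt{\Delta/(L\sigma^2K)}\}$ gives
\begin{equation}\label{eq:rate}
\frac1K\sum_{k<K}\E\|g^k\|_\star^2\lesssim\kappa_\star\sqrt{\frac{L\Delta\sigma^2}K}+\frac{(1+M)DL\Delta}K .
\end{equation}
If instead $\sum_k\alpha^k=\infty$ and $\sum_k(\alpha^k)^2<\infty$, then $g^k\to0$ almost surely and in mean square.
\end{theorem}
\begin{proof}See Appendix~\ref{ap:main}.\end{proof}

Thus a uniformly chosen iterate satisfies $\E\|g\|_\star^2\le\eps^2$ after
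\[
O\big(\kappa_\star^2L\Delta\sigma^2\eps^{-4}+(1+M)DL\Delta\eps^{-2}\big)
\]
iterations. Since $\kappa_\star+\omega D\lesssim D$, the bound \eqref{eq:main} is never worse than \eqref{eq:old}, up to a constant.

Suppose that, along the iterates, the $s$ largest partial derivatives carry at least half of $\|g_W^k\|^2$. Their positions may change with $k$. Then $\|g^k\|^2\le2\|g^k\|_{(s)}^2$, so the leading factor for the Euclidean norm is $sD\log^2(2D)$ instead of $D^2$.

\section{Worst-case comparison}
\paragraph{Arbitrary methods.}
A \emph{coordinate-oracle method} is any randomized procedure that $K$ times chooses a point $Z$ and a coordinate $i$, receives estimates of $g_X(Z)$ and $g_i(Z)$, and finally outputs a point. It may move anywhere between queries.

\begin{theorem}[Lower bound]\label{th:lower}
There is $c>0$ with the following property. For all $d\ge2$, $L,\Delta,\sigma>0$ and $0<\eps\le c\min\{L,\sigma,\sqrt{L\Delta}\}$ there are $m,n$ such that, for every coordinate-oracle method with
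\[
K\le c\,D^2L\Delta\sigma^2\eps^{-4},
\]
some instance satisfying Assumptions \ref{as:smooth} and \ref{as:noise}, with $M=0$ and $Z^0=(0,I)$, has $\|g\|>\eps$ at the output with probability at least $1/2$.
\end{theorem}
\begin{proof}See Appendix~\ref{ap:lower}.\end{proof}

We have $\|g\|\le D^{1/2-1/p}\|g\|_p$. By Markov's inequality, guaranteeing $\E\|g\|_p^2\le\eps^2$ for small $\eps$ therefore takes $\Omega(D^{4/p}L\Delta\sigma^2\eps^{-4})$ queries.

\paragraph{Uniform sampling.}
The improvement comes from the selection rule and cannot be obtained by merely weakening the norm in \eqref{eq:old}.

\begin{theorem}[Limit of uniform sampling]\label{th:uniform}
Fix $d\ge2$ and $L,\Delta,\sigma>0$. For all sufficiently large $K$ and every constant stepsize $\alpha\in(0,1/L]$, there is an instance satisfying Assumptions \ref{as:smooth} and \ref{as:noise}, with $m=n=1$ and $M=0$, on which SRCD with uniform sampling has
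\[
\frac1K\sum_{k<K}\E\|g_W^k\|_\infty^2\ge c\,D\sqrt{\frac{L\Delta\sigma^2}K}.
\]
\end{theorem}
\begin{proof}See Appendix~\ref{ap:uniform}.\end{proof}

\begin{table}[ht]
\centering
\caption{Factor multiplying $L\Delta\sigma^2\eps^{-4}$ in the complexity, as $\eps\to0$.}
\begin{tabular}{lcccc}
\toprule
&$p=2$&$2<p<4$&$p=4$&$4<p\le\infty$\\
\midrule
Uniform SRCD, constant stepsize (tight)&$D^2$&$D^2$&$D^2$&$D^2$\\
SRCD-T (upper bound)&$D^2$&$D^{4/p}$&$D\log^2D$&$D$\\
Any method (lower bound)&$D^2$&$D^{4/p}$&$D$&$D^{4/p}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusions}
Tournament selection lowers the complexity of SRCD by a factor of up to $D=\Theta(d^2)$, at the same order of cost per iteration. In the Euclidean norm it gains when the gradient is approximately sparse, and without such structure no method can gain. The rate is optimal for $2\le p<4$, and within $\log^2D$ of optimal for $p=4$. We have not determined the optimal exponent for $p>4$. Our constants are not optimized, and we make no claim about running times in RNN training. Biased noise, and noise concentrated on a few coordinates, are natural next cases.

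\section{Appendices}
\subsection{Proof of Theorem \ref{th:main}}\label{ap:main}
We begin with two geometric estimates whose constants do not depend on $d$.

\begin{lemma}\label{le:geo}
(a) If $\det W=\det W'$, then $\|g(Z)-g(Z')\|\le7L\|Z-Z'\|$.

(b) For $V,W\in\Od$ and skew-symmetric $H$ with $\|H\|=1$, the second derivative of $\theta\mapsto\|We^{\theta H}-V\|^2$ is at most $2$ in absolute value.
\end{lemma}
\begin{proof}
(b) The second derivative is $-2\langle V,We^{\theta H}H^2\rangle$, and $H^2$ has nuclear norm $\|H\|^2=1$.

(a) By Assumption~\ref{as:smooth}, $f$ is continuous and $g$ is a uniform limit of difference quotients of $f$, so $g$ is continuous. Averaging $f(X+Y,UW)$ against a smooth approximate identity in $(Y,U)$ preserves the smoothness inequality and averages $g$ in the same way. We may thus assume that $f$ is smooth.

For orthonormal $a,b\in\R^d$ and $H=(ab^\top-ba^\top)/\sqrt2$, we have $e^{2\sqrt2\pi H}=I$. Assumption~\ref{as:smooth} with $\Omega=2\sqrt2\pi H$ gives $|\langle g_W,H\rangle|\le\sqrt2\pi L$. Hence $g_W$, viewed as a skew-symmetric matrix, has operator norm at most $\pi L$.

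For $u=(\nu,\Omega)$, let $\partial_u$ denote differentiation along $(X+t\nu,We^{t\Omega})$. Take unit vectors $u,u'$. Polarizing the bound on second derivatives along geodesics gives $|(\partial_u\partial_{u'}+\partial_{u'}\partial_u)f|\le2L$. Moreover,
\[
|(\partial_u\partial_{u'}-\partial_{u'}\partial_u)f|=|\langle g_W,\Omega\Omega'-\Omega'\Omega\rangle|\le2\pi L .
\]
So $g$ is $(1+\pi)L$-Lipschitz along geodesics. Finally, $W^\top W'=e^\Omega$ for some $\Omega$ with rotation angles in $[-\pi,\pi]$, and then $\|\Omega\|\le\frac\pi2\|W-W'\|$. The claim follows since $\frac\pi2(1+\pi)<7$.
\end{proof}

\begin{lemma}[Drift]\label{le:drift}
Let $I=\{a,\dots,b-1\}$ be a run, determined by $\calF^a$, of duration at most $t$, where $t\ge(1+M)\bar\alpha$. For every stopping time $k\in[a,b]$,
\[
\E[\|g^k-g^a\|^2|\calF^a]\lesssim L^2t\sum_{l\in I}\alpha^l\E[\|v^l\|^2|\calF^a]+L^2\sigma^2\sum_{l\in I}(\alpha^l)^2 .
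\]
\end{lemma}
\begin{proof}
Put $\rho_l=\|Z^l-Z^a\|$. By Lemma~\ref{le:geo}(b) and Assumption~\ref{as:noise},
\begin{align*}
\E[\rho_{l+1}^2|\calF^l]&\le\rho_l^2+2\alpha^l\rho_l\|v^l\|+(\alpha^l)^2\big((1+M)\|v^l\|^2+2\sigma^2\big)\\
&\le(1+\alpha^l/t)\rho_l^2+2t\alpha^l\|v^l\|^2+2\sigma^2(\alpha^l)^2 .
\end{align*}
Divide by $\prod_{j=a}^l(1+\alpha^j/t)\in[1,e]$, sum up to the stopping time, and apply Lemma~\ref{le:geo}(a).
\end{proof}

Fix an epoch $I$ starting at $k_0$, and let $\mathcal H$ be the history before its tournament is drawn. Set
\[
R=L\sum_{k\in I}\alpha^k\|v^k\|^2,\qquad Q=L^2\sigma^2\sum_{k\in I}(\alpha^k)^2,\qquad B_r=\E[R\,|\,\mathcal H,r]+Q .
\]
Let $s_r=\lfloor D/4^r\rfloor$, and let $E_r$ be the sum of the $s_r$ largest numbers $(g_i^{k_0})^2$.

\begin{lemma}[Tournament]\label{le:tour}
For $0\le r\le J$, we have $E_r\lesssim2^{-r}DB_r$.
\end{lemma}
\begin{proof}
Condition on $\mathcal H$ and $r$. This fixes the iterations that make up each slot. Let $\mathcal T$ be a set of $s_r$ coordinates realizing $E_r$. For $i\in\mathcal T$, let $A_i$ be the event that exactly one entry of the initial list lies in $\mathcal T$, and that it equals $i$. These events are disjoint and belong to $\calF^{k_0}$. Since $s_r/D\le N^{-2}$,
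\begin{equation}\label{eq:Ai}
\mathbb P(A_i)=\frac ND\Big(1-\frac{s_r}D\Big)^{N-1}\ge\frac{3N}{4D}.
\end{equation}
Write $\E_i$ for expectation given $A_i$. Given $A_i$, the position of $i$ in the list is uniform.

Let $k_j$ be the first iteration of round $j$, and $k_r$ the first iteration after the tournament. Let $c_0=i$, and let $c_{j+1}$ be the winner of the match that $c_j$ plays in round $j$. The two slots $S_j,S_j'$ of that match depend only on the position of $i$. Put $y_j=|g^{k_j}_{c_j}|$.

For a slot $S$ of round $j$, let $n_S$ and $d_S$ be the $\alpha$-weighted averages over $S$ of $\tilde g^k_{i^k}-g^k_{i^k}$ and of $\|g^k-g^{k_j}\|$. If $S$ uses the coordinate $c$, its score differs from $|g_c^{k_j}|$ by at most $|n_S|+d_S$. Whichever entry wins, therefore,
\begin{equation}\label{eq:match}
y_j\le y_{j+1}+|n_{S_j}|+|n_{S_j'}|+d_{S_j}+d_{S_j'}+\|g^{k_{j+1}}-g^{k_j}\| .
\end{equation}
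Apply Lemma~\ref{le:drift} to round $j$ with $t=t_j\ge\tau_0$. By Jensen's inequality, each of the last three terms has $\E_i$-expectation $\lesssim(5/6)^{j/2}\sqrt{\E_iR}+\sqrt Q$.

The noise terms are averages of martingale differences, so $\E[n_S^2|\calF^{k_0}]\le\sigma^2\tau_j^{-2}\sum_{k\in S}(\alpha^k)^2$. Our match is uniform among the $N/2^{j+1}$ matches of round $j$. Hence
\[
\E_i[n_{S_j}^2+n_{S_j'}^2]\le\frac{2^{j+1}}N\cdot\frac Q{L^2\tau_j^2}\lesssim(18/25)^jNQ .
\]

For $k\in I$ with $k\ge k_r$ we have $y_r\le\|v^k\|+\|g^k-g^{k_r}\|$. These iterations have duration between $1/(2L)$ and $2/L$. Averaging over them and using Lemma~\ref{le:drift} gives $\E_iy_r\lesssim\sqrt{\E_iR}+\sqrt Q$.

Now sum \eqref{eq:match} over $j<r$. The geometric series converge and $r\lesssim\sqrt N$, so
\[
(g_i^{k_0})^2=y_0^2\lesssim\E_iR+NQ .
\]
Sum this over $i\in\mathcal T$. By disjointness and \eqref{eq:Ai}, $\sum_i\E_iR\le\frac{4D}{3N}\E[R|\mathcal H,r]$. Also $s_rN\le D/N$, which completes the proof.
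\end{proof}

\paragraph{From the largest entries to norms.}
Put $B=\sum_rw_rB_r=\E[R|\mathcal H]+Q$. We claim that
\begin{equation}\label{eq:epoch}
\|g_W^{k_0}\|_\star^2\lesssim(\kappa_\star+\omega D)B .
\end{equation}
As $w_J\ge1/5$ and $2^{-J}D\le2(\sqrt D+\omega D)$, Lemma~\ref{le:tour} gives $E_J\lesssim(\sqrt D+\omega D)B$.

Rank the entries of $g_W^{k_0}$ by decreasing magnitude. For $r<J$, each entry with rank in $(s_{r+1},s_r]$ has square at most $E_r/(s_{r+1}+1)\le4^{r+1}E_r/D$. This block thus has squared $\ell_p$ norm at most $(4^{r+1}/D)^{1-2/p}E_r$. Squared $\ell_p$ norms are subadditive over disjoint blocks when $p\ge2$, so
\[
\|g_W^{k_0}\|_p^2\lesssim E_J+\sum_{r<J}\lambda_rB_r,\qquad\lambda_r=D^{2/p}2^{r(1-4/p)} .
\]
It suffices to check that $\lambda_r\lesssim\kappa_pw_r$. For $p<4$, use the first term of \eqref{eq:weights}. For $p=4$, use the third. For $p>4$, use the second, together with $\lambda_r\le\sqrt D\,2^{-(J-r)(1-4/p)}$.

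For $\star=(s)$, take the largest $r\le J$ with $s\le s_r$, and bound the squared norm by $E_r$. The case $r=J$ was treated above. If $r<J$, then $2^{-r}D\le2\sqrt{sD}$ and $1/w_r\le5\log(2D)$. The squared norm is also at most $E_0\lesssim DB$. This proves \eqref{eq:epoch}.

\paragraph{Summing over epochs.}
For $k\in I$ we have $\|g^k\|_\star^2\le\|v^k\|^2+2\|g_W^{k_0}\|_\star^2+2\|g^k-g^{k_0}\|^2$. By \eqref{eq:epoch} and Lemma~\ref{le:drift} with $t=2/L$,
\[
\sum_{k\in I}\alpha^k\E\|g^k\|_\star^2\lesssim(\kappa_\star+\omega D)(\E R+Q)/L .
\]
If an epoch ends at iteration $K-1$, then \eqref{eq:descent} shows that the quantities $\E R+Q$ sum to at most $3L\Gamma_K$, and \eqref{eq:main} follows. Otherwise, complete the last epoch with new stepsizes whose squares have an arbitrarily small sum. This does not affect the first $K$ iterations, so \eqref{eq:main} holds for every $K$.

For the stated constant stepsize, $\Gamma_K\le2\Delta$. Dividing \eqref{eq:main} by $\bar\alpha K$ and using $\kappa_\star\lesssim D$ gives \eqref{eq:rate}.

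Finally, average $\|g_X^{k_0}\|^2\le2\|v^k\|^2+2\|g^k-g^{k_0}\|^2$ over the epoch, and combine with \eqref{eq:epoch} and Lemma~\ref{le:drift}. For every stopping time $k$ with values in $I$ we obtain
\[
\E\|g^k\|^2\lesssim D(\E R+Q).
\]
Under the Robbins--Monro conditions all epochs are finite and the right-hand sides are summable. Deterministic $k$ gives convergence in mean square. For $\eta>0$, let $k$ be the first index in $I$ with $\|g^k\|>\eta$, or the last index if there is none. Markov's inequality and the Borel--Cantelli lemma then give almost sure convergence. \qed

\subsection{Proof of Theorem \ref{th:lower}}\label{ap:lower}
We build a chain of $T$ locks. Opening one requires a nearly stationary point of a fresh random function on $\Od$, and $X$ records the progress. Let $T\ge1$ be an integer, let $0<h\le\min\{1,\varsigma\}$, and put $q=h^2/\varsigma^2$. The parameters $T,h,\varsigma$ are chosen at the end. Fix the absolute constant $\delta$ by $4e^{3/2}3^8\delta=1/16$.

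Call a $C^1$ function on $\Od$ \emph{regular} if it is bounded by $C$ and, along unit-speed geodesics, its derivative is bounded by $C/h$ and is $(C/h^2)$-Lipschitz. Gradients in $W$ are Riemannian unless stated otherwise.

\paragraph{Keys and locks.}
Let $\Phi(W)\in\R^{2d^2}$ have entries $\cos(dW_{ab}/h)$ and $\sin(dW_{ab}/h)$, so that $\|\Phi(W)\|=d$. For $u\in[-1,1]^{2d^2}$, put $\varphi_u=d^{-2}\langle u,\Phi\rangle$. Its value, Euclidean gradient and Euclidean Hessian (in operator norm) are bounded by $\sqrt2$, $\sqrt2/h$ and $\sqrt2/h^2$. Unit-speed geodesics have Euclidean acceleration at most 1, so $\varphi_u$ is regular. The differential of $\Phi$ is $d/h$ times an isometry. Hence
\[
\nabla\varphi_u(W)=U(W)u/(dh),
\]
where $U(W)\in\R^{D\times2d^2}$ has orthonormal rows. The function $\gamma_u=h\|\nabla\varphi_u\|=\|Uu\|/d$ is $(3/h)$-Lipschitz in the Frobenius distance.

We use the Lasry--Lions theorem \cite{LL}: if $\theta$ is bounded and 1-Lipschitz on a Euclidean space, then
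\[
x\mapsto\sup_z\inf_y\{\theta(y)+\|y-z\|^2/(2\lambda)-\|z-x\|^2/\lambda\}
\]
is 1-Lipschitz, lies within $\lambda$ of $\theta$, and has a $(C/\lambda)$-Lipschitz gradient. Let $\varrho=\delta h/3$. Apply the theorem with $\lambda=\varrho/4$ to the distance to $\{\gamma_u\le\delta\}$, truncated at $\varrho$. Compose with a smooth step falling from 1 to 0 on $[\varrho/4,3\varrho/4]$. We obtain a regular $\psi_u:\Od\to[0,1]$ with
\[
\psi_u=1\text{ on }\{\gamma_u\le\delta\},\qquad\psi_u=0\text{ on }\{\gamma_u\ge2\delta\},\qquad h\|\nabla\psi_u\|\lesssim\sqrt{\psi_u}.
\]
The last bound holds for any nonnegative regular function, by taking a gradient step.

\paragraph{The chain.}
Draw $u_1,\dots,u_T$ independently and uniformly from the cube, and write $\varphi_t,\gamma_t,\psi_t$ for the associated functions. Fix a smooth $\beta:\R\to[0,1]$ equal to 1 on $[-\frac12,\frac12]$ and supported in $(-1,1)$. For $x\in\R^T$, set
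\[
A_t(x)=\beta(x_t)\Big(1-\sum_{j<t}(2-x_j)_+^2\Big)_+^2,\qquad
G(x,W)=\sum_{t=1}^TA_t(x)\big(\varphi_t(W)+x_t\psi_t(W)\big).
\]
The inner sum has a 2-Lipschitz gradient, of norm at most 2 where the sum is at most 1. So $A_t$ and $x_tA_t$ are bounded and have bounded Lipschitz gradients, with absolute constants.

If $A_t(x)>0$, then $|x_t|<1$ and $x_j>1$ for all $j<t$. The sets $\{A_t>0\}$ are thus disjoint, and each summand of $G$ vanishes with its gradient outside its own set. Consequently the bounds on $G$ and its derivatives do not grow with $T$.

Choose an absolute $C_1\ge1+\sup\|\nabla_xG\|$. Let $P\ge0$ vanish on $[3,\infty)$, with $P'=0$ on $[-\frac14,\frac14]$ and $P'=-C_1$ on $(-\infty,-\frac12]\cup[\frac12,2]$. Interpolate $P'$ linearly on the remaining intervals. Put
\[
F_0(x,W)=\sum_tP(x_t)-G(x,W),\qquad\text{so that}\quad\|\nabla_xF_0\|\lesssim\sqrt T .
\]

To hide the chain, let $X\in\R^{T\times n}$ and $Y=X/h$, and draw $\pi_1,\dots,\pi_T$ independently and uniformly from $\{1,\dots,n\}$. Fix a smooth $\chi:[0,\infty)\to[0,1]$ equal to 1 on $[0,2]$ and to 0 on $[3,\infty)$. For $\Lambda\ge\sqrt T$, define
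\[
x_t=\chi(\|Y\|/\Lambda)\,Y_{t,\pi_t},\qquad F(X,W)=h^2\Big(F_0(x,W)+\tfrac12(\|Y\|-\Lambda)_+^2\Big).
\]
The Jacobian of $Y\mapsto x$ is bounded and $(C/\Lambda)$-Lipschitz. Thus $F$ satisfies Assumption~\ref{as:smooth} with an absolute smoothness constant $C_0$, and $F(0,I)-\inf F\le C_0h^2T$.

\paragraph{No stationary point before the end of the chain.}
For a small absolute $\eta\in(0,1/3)$ and $\Lambda=C\sqrt T/\eta$ with $C$ large, we claim that
\begin{equation}\label{eq:large}
|x_T|\le\tfrac14\quad\Longrightarrow\quad\|\nabla F(X,W)\|>\eta h .
\end{equation}
Suppose that $|x_T|\le\frac14$ and $\|\nabla F\|\le\eta h$. Then $(\|Y\|-\Lambda)_+\le\eta+O(\sqrt T)\le\eta\Lambda$, so $\chi=1$ near $Y$. It follows that $|\partial_{x_j}F_0+\lambda x_j|\le\eta$ for all $j$, with some $\lambda\in[0,\eta]$.

When $x_j\in(-\infty,-\frac12]\cup[\frac12,2]$ we have $\partial_{x_j}F_0\le-1$, so no $x_j$ lies in that set. Let $t$ be the first index with $|x_t|<\frac12$. Then $x_j>2$ for $j<t$, and $G=\varphi_t+x_t\psi_t$ near $x$. From $\partial_{x_t}F_0\le-\psi_t$ we get $\psi_t\le2\eta<1$, hence $\gamma_t>\delta$. Therefore $\|\nabla_WF\|\ge h(\delta-C\sqrt\eta)>\eta h$ for small $\eta$, a contradiction.

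\paragraph{The oracle.}
At each query, draw independent $\xi,\xi'\sim N(0,1)$ and $b\sim\mathrm{Bernoulli}(q)$. Form $\tilde F$ by replacing every $\varphi_t$ by $\varphi_t+\varsigma\xi/h$ and every $\psi_t$ by $b\psi_t/q$. Return $\nabla_X\tilde F$ and $\partial_i\tilde F+\varsigma\xi'$, where $\partial_i$ is the derivative along $H_i$. These estimates are unbiased, with variances $\lesssim\varsigma^2+h^2/q=2\varsigma^2$. Enlarge $C_0$ so that both variances are at most $C_0^2\varsigma^2$.

\paragraph{Reduction to one lock at a time.}
Let $n_0=\lceil D^2/q\rceil$ and $K\le Tn_0/2$. Treat the output as query $K+1$, and extend the method arbitrarily afterwards. Introduce a \emph{level}, initially 1. A query at level $t\le T$ is a \emph{hit} if $b=1$ and $\gamma_t(W)<2\delta$. The level increases by one after each hit. A query at level $t$ is \emph{lucky} if $|x_j|>\frac14$ for some $j\ge t$.

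Consider a modified oracle that, at level $t\le T$, deletes from $\tilde F$ all terms of index greater than $t$. Unless the query is a hit, it also replaces $x_t$ by the constant 0. It agrees with the true oracle on every query that is not lucky. Indeed, on such a query $P'(x_j)=0$ for $j\ge t$, the $A_j$ with $j>t$ vanish locally, and $\beta=1$ near $x_t$. Without a hit, $b\psi_t$ also vanishes with its gradient.

With the modified oracle, the queries made at levels at most $j$ do not depend on $\pi_j$. At most $144\Lambda^2$ entries of $\chi(\|Y\|/\Lambda)Y$ exceed $\frac14$ in magnitude. So one of the first $K+1$ queries is lucky with probability at most $144\Lambda^2T(K+1)/n$. We choose $n$ so that this is at most $1/4$ for all $K\le Tn_0/2$, and work with the modified oracle from now on.

\paragraph{The cost of one lock.}
Condition on the $\pi_j$, on $u_1,\dots,u_{t-1}$ and on the history when level $t$ begins. Then $u_t$ is still uniform. Until the next hit, each answer is a known function of $b$ and of
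\[
\mathbf 1_{\{A_t>0\}}\,h\varphi_t(W)+\varsigma\xi,\qquad-h^2A_t\,\partial_i\varphi_t(W)+\varsigma\xi',
\]
where $A_t$ is evaluated with $x_t=0$. These are two measurements $\langle a,u_t\rangle+N(0,\varsigma^2)$ with known vectors $a$ of norm at most $h/d$. Run this measurement process for $n_0$ queries, ignoring hits. It agrees with the actual process up to the first hit.

Suppose first that $u_t$ had a standard Gaussian prior. Before any of these queries, its posterior would be Gaussian with covariance $\Sigma=(I+S)^{-1}$, where $S=\varsigma^{-2}\sum aa^\top$ is summed over the past measurements. Here
\[
\operatorname{tr}S\le2n_0q/d^2\le4D^2/d^2\le2D .
\]
Since $\Sigma\preceq I$, interlacing gives $\det(U\Sigma U^\top)\ge\det\Sigma\ge e^{-2D}$ for $U=U(W)$ at the query point. So $Uu_t$ has conditional density at most $(2\pi)^{-D/2}e^D$.

The event $\gamma_t(W)<2\delta$ puts $Uu_t$ in a ball of radius $2\delta d\le4\delta\sqrt D$, whose volume is at most $(4\delta\sqrt{2\pi e})^D$. Its probability is thus at most $(4e^{3/2}\delta)^D$. The uniform density on the cube is at most $3^{2d^2}\le3^{8D}$ times the Gaussian density. Under the true prior, the probability is therefore at most $16^{-D}$.

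As $b$ is independent of the query, level $t$ ends within $n_0$ queries with probability at most $n_0q\,16^{-D}\le2D^216^{-D}\le1/8$.

\paragraph{Conclusion.}
Completing all $T$ levels within $K\le Tn_0/2$ queries requires at least $T/2$ of them to end within $n_0$ queries. By Markov's inequality this has probability at most $1/4$. With probability at least $1/2$, then, no query is lucky and the final level is at most $T$. On this event the true oracle produces the same output, and \eqref{eq:large} applies to it. By averaging, some fixed choice of $(u_t,\pi_t)_{t\le T}$ retains this probability.

Take $f=LF/C_0$, scale the oracle likewise, and set
\[
h=C_0\eps/(\eta L),\qquad\varsigma=\sigma/L,\qquad T=\lfloor\Delta/(Lh^2)\rfloor .
\]
For small $c$ we have $h\le\min\{1,\varsigma\}$ and $T\ge1$. Both assumptions hold, the gradient in \eqref{eq:large} exceeds $\eps$ after scaling, and $Tn_0/2\gtrsim D^2L\Delta\sigma^2\eps^{-4}$. \qed

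\subsection{Proof of Theorem \ref{th:uniform}}\label{ap:uniform}
Define $\eps$ by $\eps^4=D^2L\Delta\sigma^2/(8K)$, and put $\alpha_0=\eps^2/(DL\sigma^2)$. By Jensen's inequality it suffices to obtain $K^{-1}\sum_{k<K}\E\|g_W^k\|_\infty\gtrsim\eps$. The requirements below that $K$ be large do not depend on $\alpha$.

\paragraph{Large stepsizes: $\alpha\ge\alpha_0$.}
Take $f=\frac L2\|W-I\|^2$ and $W^0=I$. Assumption~\ref{as:smooth} holds by Lemma~\ref{le:geo}(b), and $g_i=Lz_i$ with $z_i=\langle W,H_i\rangle$. Put $\rho=\eps/L$, $\mu_k=\|z^k\|_\infty$ and
\[
q=\min\{1,(\alpha\sigma/(4\rho))^2\}\ge\alpha L/(16D).
\]
When $\mu_k\le\rho$, the oracle adds $\pm4\rho/\alpha$ to the partial derivative, each sign with probability $q/2$. In all other cases it is exact. Assumption~\ref{as:noise} holds.

If $\|W-I\|\le1$, all rotation angles of $W$ are at most $\pi/3$, so $\|W-I\|\le2\|z\|$. Exact steps do not increase $f$. A perturbed step starts from $\|z\|\le\sqrt D\rho$ and has length at most $5\rho$. By induction, $\|W^k-I\|\le7\sqrt D\rho\le1$ for all $k$ when $K$ is large.

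A step $W\mapsto We^{\theta H_i}$ changes $z$ by $\theta e_i$, up to an error of norm at most $|\theta|(\|W-I\|+|\theta|)$. For large $K$ this error is at most $|\theta|/(5D)$.

Let $V_k=(\mu_k-\rho)_+$. If $\mu_k\le\rho$, then $V_k=0$ and a perturbed step gives $V_{k+1}\ge\rho$. If $\mu_k>\rho$, a fixed largest entry of $z^k$ is selected with probability $1/D$. Its magnitude then decreases in expectation by at most $2\alpha L\mu_k/D\le32q\mu_k$. In both cases, given the history before $i^k$ is drawn, the expected increment of $V_k$ is at least $q\rho-33q\mu_k$. Summing and using $V_K\le7\sqrt D\rho$, we get
\[
\frac1K\sum_{k<K}\E\mu_k\ge\frac\rho{33}\Big(1-\frac{7\sqrt D}{qK}\Big)\ge\frac\rho{66}
\]
for large $K$, because $qK\ge\alpha_0LK/(16D)\to\infty$.

\paragraph{Small stepsizes: $\alpha<\alpha_0$.}
Use exact derivatives of
\[
f(x,W)=\tfrac L8\|W-e^{xH_1}\|^2+\phi(x).
\]
Here $\phi'=-\eps$ on $(-\infty,\Delta/(2\eps)]$. It then rises with slope $L/2$ until it reaches 0, and $\phi=0$ from that point on. The computation of Lemma~\ref{le:geo}(b), with the cross term included, bounds the second derivative of the first summand along $(\nu,\Omega)$ by $\frac L4(|\nu|+\|\Omega\|)^2$. So $f$ is $L$-smooth.

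Put $y(\zeta)=\frac{\sqrt2L}4\sin(\zeta/\sqrt2)$. For large $K$, the smallest positive solution $\zeta_*$ of $y(\zeta)=\eps$ satisfies $\zeta_*\le8\eps/L$. Start from $Z^0=(\zeta_*,I)$. Then $f\ge0$ and $f(Z^0)\le\Delta/2+O(\eps^2/L)\le\Delta$.

At $W=e^{\theta H_1}$, with $\zeta=x-\theta$, we have $g_X=y(\zeta)+\phi'(x)$, $g_1=-y(\zeta)$, and $g_i=0$ for $i>1$. The iterates thus keep this form, and
\[
\theta^{k+1}=\theta^k+\alpha\mathbf 1_{\{i^k=1\}}y(\zeta^k),\qquad
\zeta^{k+1}=\zeta^k+\alpha|\phi'(x^k)|-\alpha(1+\mathbf 1_{\{i^k=1\}})y(\zeta^k).
\]
The maps $\zeta\mapsto\zeta-\alpha y(\zeta)$ and $\zeta\mapsto\zeta-2\alpha y(\zeta)$ are increasing, so $\zeta^k\in[0,\zeta_*]$ for all $k$. For $k\le K$ and large $K$, it follows that $x^k\ge0$ and
\[
\E x^k\le\alpha_0K\eps/D+\zeta_*=\Delta/(8\eps)+\zeta_*\le\Delta/(4\eps).
\]
Markov's inequality gives $\E|\phi'(x^k)|\ge\eps/2$. Summing the recursion for $\zeta^k$ and using $\zeta^K\le\zeta^0$, we conclude that $K^{-1}\sum_{k<K}\E|g_1^k|\ge\eps/4$. \qed

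\end{document}
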